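\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,palatino}
\usepackage[square]{natbib}
\usepackage[ruled,lined,noend,linesnumbered]{algorithm2e}
\SetKwFor{When}{when}{do}{end}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prop}{\mathsf{prop}}
\newcommand{\usw}{\mathsf{usw}}
\newcommand{\algint}{\textsc{Augment-and-Transfer}\xspace}
\newcommand{\algdiv}{\textsc{Equal-Augmenting}\xspace}
\newcommand{\algrand}{\textsc{Equal-Augmenting-Lottery}\xspace}

\title{Exact Class Fairness in Online Divisible Matching\\ with Polylogarithmic Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

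\begin{document}
\maketitle

\begin{abstract}
In online class matching, $n$ agents with $0/1$ values are partitioned into classes, items arrive one at a time, and the matching should be large and fair to every class. If decisions are irrevocable, then non-wasteful class envy-freeness, class proportionality and optimal welfare are each unattainable. We study the problem when earlier assignments may be revised, and obtain bounds that do not depend on the number of classes.

For divisible items, the deterministic algorithm \algdiv maintains a maximum matching that is exactly class envy-free and exactly class proportional. It never lowers the value of any agent, and it reassigns $O(\log^2 n)$ units per item, amortized. With a worst-case budget of $r$ units per arrival, it achieves a $1-O(1/r)$ approximation of all three objectives, and this rate is optimal for proportionality and for welfare.

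For indivisible items and an oblivious adversary, a randomized algorithm always holds a maximum matching and achieves a $(1-\eps)$-approximation of class envy-freeness and class proportionality in expectation, with $O(\eps^{-1}\log^3 n)$ expected amortized reassignments. It rests on a dynamic rounding lemma that needs spare capacity on only one side of the graph. A simple deterministic algorithm maintains a maximum matching together with a $(1-\eps)$-approximation of class envy-freeness up to one item, with $O(\log^2 n+\eps^{-1}\log n)$ amortized reassignments.
\end{abstract}

\section{Introduction}

Many allocation systems serve individuals but answer to groups. A computing cluster runs the jobs of several tenants, and a relief agency supplies shelters in several districts. Resources become available over time, each suits only some recipients, and the operator wants to use as many as possible without favoring any group.

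\citet{HHIS} modeled this as online bipartite matching in which the offline agents are partitioned into classes. A matching is \emph{class envy-free} (CEF) if no class would gain by taking the items of another class and distributing them optimally among its members. It is \emph{class proportional} (CPROP) if each class gets at least what it could guarantee by splitting the items into one bundle per class and receiving the worst bundle. Efficiency is measured by non-wastefulness (NW) and by the utilitarian social welfare (USW), which is the size of the matching.

\paragraph{The cost of irrevocability.}
When assignments are final, each of these goals loses a constant factor, even if items are divisible \citep{HHIS}. Fairness and welfare also conflict with each other \citep{HJSSS,BS}.

\begin{example}\label{ex:intro}
Let $N_1=\{a\}$ and $N_2=\{b_1,b_2\}$. Two items arrive that all three agents like. Proportionality gives one unit to each class, which saturates $a$. A third item is liked only by $a$. It has to be discarded, although all three items could have been used. If the earlier decision could be revised, $a$ would take the third item and pass its old share to $N_2$. No agent would lose anything, and the result would be both fair and maximum.
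\end{example}

\paragraph{Recourse.}
In many applications, an assignment can be changed at some cost. Without fairness, very few changes are needed: a maximum matching can be maintained with $O(\log^2 n)$ amortized reassignments \citep{BHR}. It is not clear that fairness can be added cheaply. Augmenting paths move items between classes, and repairing the envy of one class can create envy in another. The standard offline remedy is to balance the class values as evenly as possible. This does not guarantee proportionality \citep{BEF}, and exact balancing of indivisible items can force polynomially many reassignments per arrival \citep{BHR}. We therefore ask:

\begin{quote}
\emph{How much of the past must be revised to keep a matching both maximum and fair to every class? Does the answer have to grow with the number of classes?}
\end{quote}

\subsection{Our Results}

All guarantees below hold after every arrival, for $n$ agents with $0/1$ values and any number of classes. Table~\ref{tab:summary} summarizes them.

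\begin{itemize}
\item \textbf{Divisible matching.} Our main result is that \algdiv maintains a maximum matching that is exactly CEF and exactly CPROP, with amortized recourse at most $2\ln n\,(1+\ln n)$ (Theorem~\ref{thm:div}). This is the order of the bound of \citet{BHR} for maximum matching alone. No agent's value ever decreases; only the items that provide it change.

The same algorithm achieves $1-O(1/r)$ for all three objectives with worst-case recourse $r$. It also achieves exact CEF, exact CPROP and NW without ever moving an item out of its class. Theorem~\ref{thm:lower} shows that the rate $1/r$ is optimal for CPROP and USW. It also shows that, with many classes, an exactly fair algorithm needs moves between classes to beat $1/2$-USW.

\item \textbf{Randomized algorithms.} For indivisible items, \algrand holds a maximum matching with probability one and is $(1-\eps)$-CEF and $(1-\eps)$-CPROP in expectation against an oblivious adversary. Its expected amortized recourse is $O(\eps^{-1}\log^3 n)$ (Theorem~\ref{thm:rand}).

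\item \textbf{Indivisible matching.} As a warm-up, a deterministic algorithm maintains a maximum matching that is $(1-\eps)$-class envy-free up to one item (CEF1), with amortized recourse $O(\log^2 n+\eps^{-1}\log n)$ (Theorem~\ref{thm:int}). Here a non-wasteful algorithm must sometimes unmatch an agent in order to beat $1/2$ (Proposition~\ref{prop:monotone}).
\end{itemize}

Our results for indivisible items fall short of exact fairness, and the deterministic one has no share-based guarantee.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Setting & Objective & Irrevocable upper bound & This paper & Amortized recourse\\
\midrule
Divisible, & CEF + NW & $3/4$ & $1$ & \\
deterministic & CPROP & $1-1/e$ & $1$ & $O(\log^2 n)$\\
 & USW & $1-1/e$ & $1$ & \\
\midrule
Indivisible, & CEF + NW & $0.761$ & $1-\eps$ & \\
randomized & CPROP & $1-1/e$ & $1-\eps$ & $O(\eps^{-1}\log^3 n)$\\
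 & USW & $1-1/e$ & $1$ & \\
\midrule
Indivisible, & CEF1 + NW & $1/2$ & $1-\eps$ & $O(\log^2 n+\eps^{-1}\log n)$\\
deterministic & USW & $1/2$ & $1$ & \\
\bottomrule
\end{tabular}
\caption{In each block, one algorithm achieves all the listed guarantees. The upper bounds for irrevocable algorithms are from \citet{HHIS} and \citet{HJSSS}.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\paragraph{Class fairness in online matching.}
\citet{HHIS} achieve $1-1/e$ for CEF and CPROP with divisible items, and the optimal deterministic factor $1/2$ for CEF1 with indivisible items. \citet{HJSSS} give a non-wasteful randomized $1/2$-CEF algorithm, and report an upper bound of $0.677$ on CEF for non-wasteful deterministic algorithms with divisible items. \citet{BS} combine constant CEF with welfare above $1/2$. They also prove that non-wasteful $\alpha$-CEF algorithms are at best $\bigl(1-e^{\alpha-1}/(1+\alpha)\bigr)$-USW. All of these algorithms are irrevocable, and we know of no published bound on recourse in this model. We take two ideas from \citet{HHIS}: splitting an item equally among the classes that can use it, and bounding optimistic valuations by vertex covers.

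\paragraph{Online matching with recourse.}
\citet{GKKV} introduced this problem and proved a logarithmic lower bound. \citet{BHR} showed that shortest augmenting paths have amortized length $O(\log^2 n)$, and \citet{BGHKS} extended this bound to the intersection of a partition matroid with an arbitrary matroid. Lemma~\ref{lem:short} is the expansion argument of \citet{BHR}, restated for fractional matchings that may change between augmentations. Our monotone distance labels follow \citet{EK}, and averaging over distance layers follows \citet{HK}.

The growth argument along two-color alternating paths in Lemma~\ref{lem:round} is related to the dynamic edge coloring algorithm of \citet{DHZ}. That algorithm relies on spare colors at every vertex. We cannot afford spare colors at the items, because the output must be a maximum matching.

\paragraph{Fair division.}
With indivisible items, classes have matroid rank valuations. Offline, optimal welfare is then compatible with envy-freeness up to one item \citep{BCIZ,BEF}, and also with maximin shares \citep{BV}. The transfer step in Section~\ref{sec:int} is a thresholded version of the one used by \citet{BCIZ}. \citet{HPPZ} study online envy-freeness up to one item with reassignments for additive valuations.

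\section{Model}\label{sec:model}

We follow the notation of \citet{HHIS}. A bipartite graph $(N,M,E)$ has $n\ge2$ agents and $m$ items. Agent $a$ \emph{likes} item $o$ if $(a,o)\in E$, and $\Gamma(A)$ is the set of items liked by some agent in $A$. The agents are partitioned into nonempty classes $N_1,\dots,N_k$.

\paragraph{Matching.}
A (divisible) matching is a nonnegative matrix $X=(x_{a,o})$ supported on $E$ whose row and column sums are at most $1$. It is \emph{indivisible} if its entries are $0$ or $1$. The row sum of an agent is its \emph{load}, and the agent is \emph{saturated} if its load is $1$. The column sum of an item is its \emph{total}, and the item is \emph{fully assigned} if its total is $1$. Agent $a$ \emph{holds} $o$ if $x_{a,o}>0$.

\paragraph{Class valuations.}
Class $i$ receives the bundle $Y_i=(y_{i,o})_{o\in M}$, where $y_{i,o}=\sum_{a\in N_i}x_{a,o}$. For indivisible matchings, we also view $Y_i$ as a set. For a vector $y$ and a set of items $U$, we write $y(U)=\sum_{o\in U}y_o$. The value $V_i(X)$ of class $i$ is the sum of the loads of its agents. Its \emph{optimistic valuation} $V_i^*(y)$ is the maximum size of a divisible matching that uses only agents of $N_i$ and at most $y_o$ of each item $o$.

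\subsection{Solution Concepts}

\begin{definition}[Fairness]
A matching $X$ is \emph{$\alpha$-CEF} if $V_i(X)\ge\alpha V_i^*(Y_j)$ for all $i,j$. An indivisible matching is \emph{$\alpha$-CEF1} if, for all $i$ and all $j$ with $Y_j\ne\emptyset$, some $o\in Y_j$ satisfies $V_i(X)\ge\alpha V_i^*(Y_j\setminus\{o\})$. A matching is \emph{$\alpha$-CPROP} if $V_i(X)\ge\alpha\,\prop_i$ for all $i$, where
\[
\prop_i=\max_{X'}\min_{j}V_i^*(Y_j(X'))
\]
and $X'$ ranges over divisible matchings. We omit $\alpha$ when it equals $1$.
\end{definition}

\begin{definition}[Efficiency]
A matching is \emph{non-wasteful} if every item liked by an unsaturated agent is fully assigned. It is \emph{$\alpha$-USW} if its size $\usw(X)=\sum_iV_i(X)$ is at least $\alpha$ times the size of a maximum matching.
\end{definition}

Every maximum matching is non-wasteful. The following bound handles both CEF and CPROP.

\begin{lemma}\label{lem:cover}
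Let $D\subseteq N_i$ and $U=\Gamma(D)$. Then $V_i^*(y)\le|N_i\setminus D|+y(U)$ for every $y$, and $\prop_i\le|N_i\setminus D|+|U|/k$.
\end{lemma}
\begin{proof}
Each agent outside $D$ contributes at most $1$, and the agents in $D$ can use only items in $U$. For the second bound, in any matching some class $j$ has $Y_j(U)\le|U|/k$.
\end{proof}

\subsection{Online Model}

In step $t$, an item arrives with its edges, and the algorithm replaces its matching $X^{t-1}$ by a matching $X^t$. All guarantees must hold after every step, with respect to the items seen so far.

\begin{definition}[Recourse]
The \emph{recourse} of step $t$ is $\sum_{a,o}\max\{0,x^{t-1}_{a,o}-x^t_{a,o}\}$. Its \emph{cross-class recourse} is $\sum_{i,o}\max\{0,y^{t-1}_{i,o}-y^t_{i,o}\}$. The \emph{amortized recourse} is the total recourse divided by $m$. An algorithm is \emph{monotone} if no load ever decreases.
\end{definition}

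For randomized algorithms, the input is fixed in advance. As in \citet{HHIS}, $\alpha$-CEF then means $\E[V_i(X)]\ge\alpha\,\E[V_i^*(Y_j)]$, and $\alpha$-CPROP means $\E[V_i(X)]\ge\alpha\,\prop_i$.

\paragraph{Augmenting paths.}
An \emph{augmenting path of length $\ell$} from item $o_0$ is a sequence
\[
o_0,\ a_1,\ o_1,\ \dots,\ a_\ell,\ o_\ell,\ a_{\ell+1}
\]
in which each $a_s$ likes $o_{s-1}$, each $a_s$ with $s\le\ell$ holds $o_s$, and $a_{\ell+1}$ is unsaturated. \emph{Pushing} $\delta$ along the path raises every $x_{a_s,o_{s-1}}$ by $\delta$ and lowers every $x_{a_s,o_s}$ by $\delta$. This costs recourse $\delta\ell$.

In Section~\ref{sec:rand}, we restrict all loads to a common \emph{capacity} $\gamma\in(0,1]$, and ``saturated'' then means load $\gamma$. Elsewhere $\gamma=1$. Let
\[
\lambda=\ln n\,(1+\ln n).
\]

\begin{lemma}[after \citealp{BHR}]\label{lem:short}
Fix any capacity $\gamma$. Let $z^0=0,z^1,\dots,z^T$ be vectors of item totals of matchings, where $z^t$ is obtained from $z^{t-1}$ by raising the total of one item $o_t$ by $\delta_t\ge0$. Suppose that, for each $t$, some matching with totals $z^{t-1}$ has no augmenting path from $o_t$ of length less than $\ell_t\in\{0,\dots,n-1\}$. Then $\sum_t\delta_t\ell_t\le\lambda\sum_t\delta_t$.
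\end{lemma}

The proof is in Appendix~\ref{app:short}. The matchings used for different values of $t$ need not be related.

\section{Deterministic Algorithms for Indivisible Items}\label{sec:int}

We begin with a simple algorithm that repairs envy only when the envied class is substantially larger.

\subsection{Algorithm \algint}

\begin{algorithm}[ht]
\caption{\algint}
\DontPrintSemicolon
\When{item $o$ arrives}{
Push one unit along a shortest augmenting path from $o$, if there is one\;
\While{an unmatched agent $a\in N_i$ likes some $f\in Y_j$, where $|Y_j|>(1+\eps)|Y_i|+1$}{
Transfer $f$ to $a$\;
}}
\end{algorithm}

\begin{theorem}\label{thm:int}
For indivisible items and $\eps\in(0,1]$, \algint maintains a maximum matching that is $\frac1{1+\eps}$-CEF1. Its amortized recourse is $O(\log^2n+\eps^{-1}\log n)$.
\end{theorem}
\begin{proof}
\emph{USW.} If the matching was maximum before $o$ arrived, then every augmenting path from an unmatched item starts at $o$. Transfers do not change the set of matched items. Hence the matching remains maximum.

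\emph{CEF1.} If no unmatched agent of $N_i$ likes an item of $Y_j$, then $V_i^*(Y_j)\le|Y_i|$. Otherwise, the loop has ensured that $Y_j$ has at most $(1+\eps)|Y_i|$ items after any one is removed.

\emph{Recourse.} By Lemma~\ref{lem:short}, the augmenting paths cost at most $\lambda m$. For the transfers, consider $\sum_i\ln(|Y_i|!)\ge0$. An augmentation raises this sum by at most $\ln n$. A transfer to a class of size $s$ lowers it by
\[
\ln\frac{|Y_j|}{s+1}\ \ge\ \ln\Bigl(1+\frac{\max\{1,\eps s\}}{s+1}\Bigr)\ \ge\ \ln(1+\eps/2).
\]
So there are $O(m\eps^{-1}\log n)$ transfers.
\end{proof}

\subsection{Impossibility Results}

A transfer takes an item from an agent and gives nothing in return. This cannot be avoided, as the instance in Example~1 of \citet{HHIS} shows.

\begin{proposition}\label{prop:monotone}
For indivisible items, no deterministic, monotone, non-wasteful algorithm is $\alpha$-CEF1 for any $\alpha>1/2$, whatever its recourse.
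\end{proposition}
\begin{proof}
Let $N_1=\{a_1,a_2,a_3\}$ and $N_2=\{b_1,b_2,b_3\}$. For $t\le3$, item $o_t$ is liked by $a_t$ and $b_t$. All three items must be matched, and giving them all to one class violates $\alpha$-CEF1. By symmetry, assume that $a_1,b_2,b_3$ are matched.

Now $o_4$ arrives, liked by $a_1$ and $b_1$. Monotonicity keeps $o_2$ and $o_3$ with $b_2$ and $b_3$, and non-wastefulness gives $b_1$ one of $o_1,o_4$. Class $1$ has value $1$, but it values $Y_2$ at $2$ after any item is removed.
\end{proof}

\section{Deterministic Algorithms for Divisible Items}\label{sec:div}

For divisible items, we can avoid creating envy in the first place. We treat an agent in one of two ways, according to whether its class can still make room for it by an internal rearrangement.

If it can, the class receives an equal share of every item that the agent likes. If it cannot, the agent is saturated for good, and Lemma~\ref{lem:cover} bounds its contribution to envy by its actual value. Agents of the second kind are therefore free to pass items between classes, which is what optimal welfare requires.

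\subsection{Algorithm \algdiv}

The algorithm has integer parameters $K\ge1$ and $L\ge0$. Given the current matching, draw an arc $a\to a'$ whenever $a$ holds an item that $a'$ likes. We use two distances in this digraph.

\begin{itemize}
\item Let $d(a)$ be the distance from $a$ to an unsaturated agent, using only arcs inside the class of $a$. Agent $a$ is \emph{near} if $d(a)\le K$, and \emph{far} otherwise. Far agents are saturated.
\item Let $h(a)$ be the distance from $a$ to a near agent, using all arcs.
\end{itemize}

For an item $o$, let $d_i(o)$ be the minimum of $d(a)$ over the agents of $N_i$ who like $o$. Let $h(o)$ be the minimum of $h(a)$ over all agents who like $o$. Empty minima are infinite, and finite distances are at most $n-1$. The arrival of an item changes neither $d(a)$ nor $h(a)$, because nobody holds the item yet.

If $h(o)=q<\infty$, a shortest path gives a \emph{relay} $o=o_0,a_1,o_1,\dots,a_q,o_q$. Here $a_s$ likes $o_{s-1}$ and holds $o_s$, and
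\begin{equation}\label{eq:relay}
h(o_{s-1})=h(a_s)=h(o_s)+1,\qquad h(o_q)=0.
\end{equation}
Pushing $\delta$ along the relay gives each $a_s$ an amount $\delta$ of $o_{s-1}$ in exchange for $\delta$ of $o_s$. This releases $\delta$ of $o_q$. If $q=0$, the relay is just the new item.

\begin{algorithm}[ht]
\caption{\algdiv$(K,L)$}\label{alg:div}
\DontPrintSemicolon
\When{item $o$ arrives}{
\While{$o$ is not fully assigned and $h(o)\le L$}{
Choose a relay from $o$, and let $o_q$ be its last item\;
Let $R=\{i: d_i(o_q)\le K\}$\;
For each $i\in R$, choose a shortest augmenting path $P_i$ from $o_q$ inside class $i$\;
For the largest feasible $\delta$, push $\delta$ along the relay and $\delta/|R|$ along each $P_i$\;
}}
\end{algorithm}

We call one iteration of the loop a \emph{push}. The set $R$ is nonempty because $h(o_q)=0$. If an agent $a$ on $P_i$ receives $f$ and gives up $f'$, then
\begin{equation}\label{eq:inner}
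d_i(f)=d(a)=d_i(f')+1.
\end{equation}
The last agent of $P_i$ gives up nothing, and it receives an item $f$ with $d_i(f)=d(a)=0$.

The agents on the relay are far and those on the paths $P_i$ are near. Thus no agent occurs twice in a push, and $\delta>0$. A push raises the total of $o$ by $\delta$, preserves all other totals, and lowers no load.

\begin{theorem}\label{thm:div}
For divisible items and any number of classes, \algdiv$(n,n)$ is monotone and maintains a maximum matching that is CEF and CPROP. Its amortized recourse is at most $2\ln n\,(1+\ln n)$.

More generally, \algdiv$(K,L)$ is monotone and non-wasteful, and satisfies the following.
\begin{enumerate}
\item It is $\frac{K}{K+1}$-CEF and $\frac{K}{K+1}$-CPROP. If $K\ge n$, it is CEF and CPROP.
\item It is $\frac{L+1}{L+2}$-USW. If $L\ge n$, its matching is maximum.
\item Every step has recourse at most $K+L$ and cross-class recourse at most $L$.
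\item Its total recourse is at most $2\lambda\cdot\usw(X)$, where $X$ is the final matching.
\end{enumerate}
\end{theorem}

The next two lemmas hold for every capacity $\gamma$. Write $\bar d(a)=\min\{d(a),K+1\}$.

\begin{lemma}\label{lem:labels}
The values $\bar d(a)$ and $h(a)$ never decrease. The algorithm makes $O(n^2m)$ pushes.
\end{lemma}
\begin{proof}
Consider one push, and let $\bar d$ and $h$ be the values before it. A new arc $a\to a'$ appears only if $a$ receives an item $f$ that $a'$ likes.

Suppose that $a$ and $a'$ are in the same class $i$. If $a$ is on $P_i$, then $d(a')\ge d_i(f)=d(a)$. If $a$ is on the relay, then $h(f)\ge1$, so $a'$ is far. Hence every arc inside a class, old or new, satisfies $\bar d(a)\le\bar d(a')+1$. Every agent who is unsaturated after the push has $\bar d=0$. The new distances are therefore at least $\bar d$. In particular, far agents stay far.

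Similarly, every arc satisfies $h(a)\le h(a')+1$. For a new arc, either $a$ is on some $P_i$ and $h(a)=0$, or $a$ is on the relay and $h(a')\ge h(f)=h(a)$. Every agent who is near after the push has $h=0$. So $h$ does not decrease.

Each push finishes an item, saturates an agent, or reduces an entry $x_{a,f}$ to zero. Suppose that this entry becomes zero on a path $P_i$, so that $d_i(f)=d(a)-1$. Before this can happen again, $a$ must receive $f$ while still near. At that time $d_i(f)=d(a)$, so $d_i(f)$ has increased. Each entry therefore becomes zero at most $n$ times on these paths. By \eqref{eq:relay}, the same argument applies to relays, with $h(f)$ in place of $d_i(f)$.
\end{proof}

\begin{lemma}\label{lem:inv}
After every step, the following hold.
\begin{enumerate}
\item[(a)] Every item with $h(o)\le L$ is fully assigned.
\item[(b)] If $d_i(o)<K$, then $y_{i,o}\ge y_{j,o}$ for all $j$, and $y_{i,o}\ge1/k$.
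\item[(c)] At most $2n$ items have a positive total.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An item that is not fully assigned had $h(o)>L$ at the end of its own step, and $h(o)$ never decreases.

(b) By Lemma~\ref{lem:labels}, we have had $d_i(o)<K$ and $h(o)=0$ ever since $o$ arrived. So no agent has received $o$ on a relay. A share $y_{j,o}$ can thus have increased only when $o$ was split among the classes in $R$. In each such split $i\in R$, so class $i$ gained at least as much as class $j$.

The share $y_{i,o}$ can decrease only if a far agent of $N_i$ gives up $o$ on a relay. But an agent $a\in N_i$ who holds $o$ has $d(a)\le d_i(o)+1\le K$, and so is near. Hence $y_{i,o}\ge y_{j,o}$. By (a), the $k$ shares sum to $1$, which gives $y_{i,o}\ge1/k$.

(c) At most $n$ items are fully assigned. If an item has total strictly between $0$ and $1$, then $h(o)$ rose above $L$ during its step. So $h(a)$ rose above $L$ for some agent $a$ during that step, and this happens at most once per agent.
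\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
We have already observed monotonicity.

\paragraph{NW.} If $o$ is not fully assigned, then $h(o)\ge1$ by Lemma~\ref{lem:inv}(a). All agents who like $o$ are then far, and hence saturated.

\paragraph{CEF and CPROP.} Fix a class $i$ and $t\in\{0,\dots,K-1\}$. Let $D_t=\{a\in N_i:d(a)\le t\}$ and $U_t=\Gamma(D_t)$. Let $n_t$ be the number of agents of $N_i$ with $d(a)=t+1$.

Lemma~\ref{lem:inv}(b) gives $Y_j(U_t)\le Y_i(U_t)$ and $|U_t|/k\le Y_i(U_t)$. By Lemma~\ref{lem:cover},
\[
\max\{V_i^*(Y_j),\prop_i\}\le|N_i\setminus D_t|+Y_i(U_t).
\]
The agents of $N_i\setminus D_t$ are saturated, and an agent of $N_i$ who holds an item of $U_t$ has $d(a)\le t+1$. So the right side is at most $V_i(X)+n_t$.

The numbers $n_t$ count disjoint sets of saturated agents. Thus some $t$ has $n_t\le V_i(X)/K$. If $K\ge n$, take $t=n-1$, for which $n_t=0$.

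\paragraph{USW.} For $t\in\{0,\dots,L\}$, let $T_t=\{o:h(o)\le t\}$ and $A_t=\{a:h(a)>t\}$. Let $m_t$ be the number of items with $h(o)=t$. Every edge has an endpoint in $T_t\cup A_t$, so every matching has size at most $|T_t|+|A_t|$.

The items of $T_t$ are fully assigned. The agents of $A_t$ are saturated, and they hold only items with $h(o)\ge t$. Therefore
\[
|T_t|+|A_t|\le\usw(X)+m_t.
\]
Since $\sum_{t=0}^Lm_t\le\usw(X)$, some $t$ has $m_t\le\usw(X)/(L+1)$. If $L\ge n$, take $t=n$, for which $m_t=0$.

\paragraph{Worst-case recourse.} A push costs
\begin{equation}\label{eq:cost}
\delta\,h(o)+\sum_{i\in R}\frac{\delta}{|R|}\,d_i(o_q)\ \le\ \delta(L+K).
\end{equation}
Only the first term contributes to cross-class recourse. The values of $\delta$ in one step sum to at most $1$.

\paragraph{Total recourse.} Unsaturated agents are near, so every augmenting path from $o$ has length at least $h(o)$. Applying Lemma~\ref{lem:short} to the item totals of $X$ shows that the first terms in \eqref{eq:cost} sum to at most $\lambda\cdot\usw(X)$.

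We cannot apply the lemma directly to the bundle of a class, because relays may lower its coordinates. Instead, let $\tilde X^i$ be a \emph{shadow} matching of class $i$, which starts empty and undergoes only the pushes along the paths $P_i$. A near agent has never been on a relay, so it has the same row in $X$ and in $\tilde X^i$. These pushes are therefore feasible for $\tilde X^i$.

Each push raises a single item total of $\tilde X^i$, namely that of $o_q$, by $\delta/|R|$. (A shadow total could exceed $1$. This is harmless, because the proof of Lemma~\ref{lem:short} does not use an upper bound on item totals.)

The shadow row of a far agent $a$ is the row it had when it became far. At that time $a$ was saturated, and all its out-neighbors in $N_i$ had $\bar d\ge K$. They still do, by Lemma~\ref{lem:labels}. Consequently $\bar d$ vanishes on the unsaturated agents of $\tilde X^i$, and it drops by at most one along each arc of $\tilde X^i$. So $\tilde X^i$ has no augmenting path from $o_q$ of length less than $d_i(o_q)$.

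By Lemma~\ref{lem:short}, the total cost of the paths $P_i$ is at most $\lambda\cdot\usw(\tilde X^i)$. Finally, $\sum_i\usw(\tilde X^i)=\usw(X)$.
\end{proof}

\begin{remark}[Reshuffling within classes]
With $K=n$ and $L=0$, nothing ever leaves the class to which it was assigned, yet the matching is CEF, CPROP and non-wasteful. For indivisible items, \citet{HHIS} observed that such reshuffling does not improve the deterministic factor $1/2$. For divisible items, it removes the entire loss in fairness.
\end{remark}

\subsection{Impossibility Results}

Taking $K=L=\lfloor r/2\rfloor$ gives a $1-O(1/r)$ approximation of all three objectives with recourse at most $r$ per step. We next show that this rate cannot be improved, so exact guarantees require amortization. We also show that the welfare guarantee for $L=0$ is optimal as $k$ grows.

\begin{theorem}\label{thm:lower}
The following hold for deterministic algorithms for divisible items.
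\begin{enumerate}
\item Any algorithm that is $(1-\frac1{4n})$-USW or $(1-\frac1{4n})$-CPROP on instances with $n$ agents has recourse at least $(2n-3)/8$ in some step of such an instance.
\item Suppose that an algorithm has no cross-class recourse, and that it is CPROP, or both CEF and non-wasteful. With $k\ge2$ classes, it is at best $\frac{k}{2k-1}$-USW.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, use a single class, so that CPROP coincides with USW. For $t=1,\dots,n-1$, item $o_t$ is liked by agents $t$ and $t+1$. After these arrivals, the matching has size at least $n-5/4$. By symmetry, assume that $\sum_tx_{t,o_t}\ge(n-5/4)/2$.

The last item $o_0$ is liked only by agent $1$. The new matching $X'$ must have size at least $n-1/4$. So the items $o_0,\dots,o_{t-1}$ occupy at least $t-1/4$ of the capacity of agents $1,\dots,t$, and hence $x'_{t,o_t}\le1/4$ for every $t$. The recourse is at least
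\[
\frac{n-5/4}{2}-\frac{n-1}{4}=\frac{2n-3}{8}.
\]

For the second claim, we use the two-phase construction of \citet{HJSSS}. Take $k-1$ singleton classes and one class of $k$ agents. First, $k$ items arrive that everyone likes. CPROP forces every singleton to be saturated. So do CEF and non-wastefulness together: all $k$ items are assigned, so the large class holds at least one unit, which each singleton values at $1$.

Next, each singleton gets an item that only it likes. Without cross-class recourse, these items cannot be used. The matching has size at most $k$, and the optimum is $2k-1$.
\end{proof}

\section{Randomized Algorithms for Indivisible Items}\label{sec:rand}

We would like to round the matching of \algdiv online, with recourse proportional to its movement. The usual way to gain flexibility is to scale the matching down. That leaves every item unassigned with a small probability. A maximum matching must then place these items somewhere, and a class that collects them may be envied by the others.

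We therefore reduce only the capacities of the agents. The guiding matching then fully assigns every item that enters our bound on envy. The items it discards are liked only by agents that this bound already counts in full.

\paragraph{Rounding with spare capacity on one side.}
Let $X$ be a divisible matching with all loads at most $1-\eps$, supported on a set of at most $2n$ items. In this paragraph and in Lemma~\ref{lem:round}, we consider only edges incident to these items.

We represent $X$ by a list $Q_1,\dots,Q_W$ of indivisible matchings. Let $c_e$ be the number of them that contain edge $e$, and let
\[
w_e=Wx_e-c_e.
\]
An \emph{improvement} replaces one $Q_\beta$ by a matching $Q'$ with $w(Q')-w(Q_\beta)>|Q'\triangle Q_\beta|$. The list is \emph{stable} if it admits no improvement. Equivalently, each $Q_\beta$ is a maximum-weight matching for the weights $w_e+1$ on $Q_\beta$ and $w_e-1$ elsewhere. Set
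\[
\Lambda=\lceil4/\eps\rceil,\qquad J=\lfloor\log_2n\rfloor+1,\qquad C=4\Lambda J+2.
\]

\begin{lemma}\label{lem:round}
Let $W\ge4n/\eps$. Every stable list satisfies $-1\le w_e\le C$ for all $e$.

Moreover, suppose that $X^0=0,X^1,X^2,\dots$ are divisible matchings with loads at most $1-\eps$, which together use at most $2n$ items. Then a stable list can be maintained online, deterministically, with at most $(2C+1)W\sum_t\|X^t-X^{t-1}\|_1$ edge insertions and deletions in total.
\end{lemma}
\begin{proof}
By linear programming duality, each $Q_\beta$ has nonnegative vertex prices $\pi_\beta$. They vanish on vertices unmatched by $Q_\beta$, and every edge $e=(a,o)$ satisfies
\begin{equation}\label{eq:dual}
\pi_\beta(a)+\pi_\beta(o)\ge w_e-1,\qquad
\pi_\beta(a)+\pi_\beta(o)=w_e+1\ \text{ if }e\in Q_\beta.
\end{equation}

\paragraph{Lower bound.} If $c_e>0$, then \eqref{eq:dual} gives $w_e\ge-1$. If $c_e=0$, then $w_e\ge0$. Thus $c_e\le Wx_e+1$. Each agent is therefore matched in at most $(1-\eps)W+2n\le(1-\eps/2)W$ members of the list.

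\paragraph{Agent prices are small.} Fix $\beta$ and let $S(\tau)=\{a:\pi_\beta(a)\ge\tau\}$. We claim that
\begin{equation}\label{eq:double}
|S(\tau-4\Lambda)|\ge2|S(\tau)|\qquad\text{for all }\tau>4\Lambda.
\end{equation}
By averaging, some $Q_\sigma$ leaves at least $(\eps/2)|S(\tau)|$ agents of $S(\tau)$ unmatched. Let $a_0$ be one of them, and put $\Delta=\pi_\beta-\pi_\sigma$. Then $\Delta(a_0)\ge\tau$.

Suppose that $s<\Lambda$ and $\Delta(a_s)\ge\tau-4s>4$. Then $\pi_\beta(a_s)>0$, so $Q_\beta$ matches $a_s$ to an item $f_s$. Applying \eqref{eq:dual} to this edge gives $\Delta(a_s)+\Delta(f_s)\le2$. Hence $\Delta(f_s)<0$ and $\pi_\sigma(f_s)>0$, so $Q_\sigma$ matches $f_s$ to an agent $a_{s+1}$. Applying \eqref{eq:dual} to that edge gives $\Delta(a_{s+1})+\Delta(f_s)\ge-2$. Thus
\[
\Delta(a_{s+1})\ge\Delta(a_s)-4.
\]

We obtain agents $a_0,\dots,a_\Lambda$, all in $S(\tau-4\Lambda)$. The map $a_s\mapsto a_{s+1}$ is injective, and its image contains no agent unmatched by $Q_\sigma$. So all these agents are distinct, also across different choices of $a_0$. There are at least $\Lambda(\eps/2)|S(\tau)|\ge2|S(\tau)|$ of them, which proves \eqref{eq:double}.

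If some agent had $\pi_\beta(a)>4\Lambda J$, then $J$ applications of \eqref{eq:double} would give $2^J>n$ agents. Hence $\pi_\beta(a)\le4\Lambda J$ for all $\beta$ and $a$.

\paragraph{Upper bound.} Let $e=(a,o)$ have $w_e>0$. We find $\beta$ with $\pi_\beta(o)\le1$. If some $Q_\beta$ leaves $o$ unmatched, then $\pi_\beta(o)=0$.

Otherwise, the values of $w$ on the edges at $o$ sum to at most zero, so one such edge $e'$ has $w_{e'}<0$. It belongs to some $Q_\beta$, and \eqref{eq:dual} gives $\pi_\beta(o)\le w_{e'}+1<1$. In both cases, $w_e\le\pi_\beta(a)+\pi_\beta(o)+1\le C$.

\paragraph{Maintenance.} Start with empty matchings. Move from $X^{t-1}$ to $X^t$ by changing one value $Wx_e$ at a time, by at most $1$, making all decreases first. Every intermediate matrix is dominated by $X^{t-1}$ or by $X^t$, so it satisfies our assumptions. After each change, make improvements until the list is stable. The edges of a newly used item start with $w_e=0$, so including them preserves stability.

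Consider $\Phi=\sum_ew_e^2$, which starts at zero. Changing $Wx_e$ by $\delta\le1$ in a stable list raises $\Phi$ by at most $(2C+1)\delta$. An improvement changes $\Phi$ by
\[
-2\bigl(w(Q')-w(Q_\beta)\bigr)+|Q'\triangle Q_\beta|\ <\ -|Q'\triangle Q_\beta|.
\]
Since $\Phi\ge0$, the bound follows.
\end{proof}

\paragraph{Algorithm description.}
Fix $\eps\in(0,1/2]$. The \emph{guide} $X$ is the matching of \algdiv$(n,n)$ with capacity $\gamma=1-\eps$. Call an agent or item \emph{dead} if its value of $h$ is infinite, and \emph{live} otherwise. The definitions and Lemmas~\ref{lem:labels} and~\ref{lem:inv} give the following facts.
\begin{itemize}
\item Dead agents and dead items stay dead.
\item A dead item is liked only by dead agents.
\item In the guide, a dead agent has load $\gamma$ and holds only dead items.
\item In the guide, every live item is fully assigned, and only live agents hold it.
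\end{itemize}

We round the live part by Lemma~\ref{lem:round}, which applies by Lemma~\ref{lem:inv}(c). On the dead part, we keep a separate maximum matching $Z$.

Agents that die in a step do not like items that died earlier. In the guide, they therefore hold only items that die in the same step. By integrality of the bipartite matching polytope, we can sample an indivisible matching between the newly dead agents and items whose expectation is that part of the guide.

\begin{algorithm}[ht]
\caption{\algrand}\label{alg:rand}
\DontPrintSemicolon
Let $W=\lceil4kn^3C/\eps\rceil$, draw $\omega\in\{1,\dots,W\}$ uniformly, and set $Z=\emptyset$\;
\When{item $o$ arrives}{
Update the guide $X$, and update the stable list $Q_1,\dots,Q_W$\;
Sample a matching between the newly dead agents and items, with expectation given by $X$, and add it to $Z$\;
\For{each newly dead item $f$ that is unmatched in $Z$}{
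Augment $Z$ along a shortest augmenting path from $f$, if there is one\;}
Let $H$ consist of $Z$ and the edges of $Q_\omega$ between live agents and live items\;
Output $H$ if it matches every live item, and any maximum matching otherwise\;
}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Let $\eps\in(0,1/3)$. For indivisible items, any number of classes and an oblivious adversary, \algrand always outputs a maximum matching, and is $(1-3\eps)$-CEF and $(1-3\eps)$-CPROP in expectation. Its expected amortized recourse is $O(\eps^{-1}\log^3n)$.
\end{theorem}
\begin{proof}
The guide and the list depend only on the input, so they are independent of $\omega$. Let $\rho=n^2C/W$. Our choice of $W$ gives
\begin{equation}\label{eq:rho}
(n+1)\rho\le2n\rho\le\frac{\eps}{2k}.
\end{equation}

\paragraph{USW.} An augmenting path of $Z$ from a dead item visits only dead agents and dead items. Suppose that the search from an item $f$ fails, and let $B$ be the set of agents it reaches. All of them are matched in $Z$, and $B$ contains every agent who likes $f$ or an item held by $B$. No later augmenting path can enter $B$, since it could not leave. Sampled edges do not touch $B$ either. Thus $f$ never acquires an augmenting path, and $Z$ is a maximum matching of the dead items.

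Every matching has size at most $|Z|$ plus the number of live items. Hence $H$ is maximum whenever it matches every live item, and the output is always maximum.

There are at most $n$ live items, each fully assigned to live agents in the guide. By Lemma~\ref{lem:round}, the output differs from $H$ with probability at most
\[
\sum_{o\text{ live}}\ \sum_{a\text{ live}}\frac{w_{a,o}}{W}\le\rho,
\]
where the sums range over edges.

\paragraph{CEF and CPROP.} Fix a class $i$ with at least one edge, as otherwise there is nothing to prove. Let $D=\{a\in N_i:d(a)<\infty\}$ and $U=\Gamma(D)$. The items of $U$ are live.

In the guide, the agents of $N_i\setminus D$ have load $\gamma$ and hold no item of $U$, while those of $D$ hold only items of $U$. Write $v=V_i(X)$, and let $Y_j$ denote the bundles in the guide. Then $v=\gamma|N_i\setminus D|+Y_i(U)$, and Lemma~\ref{lem:inv}(b) gives
\begin{equation}\label{eq:guide}
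|N_i\setminus D|+\max\Bigl\{Y_j(U),\frac{|U|}{k}\Bigr\}\le\frac v\gamma\qquad\text{for all }j.
\end{equation}
In particular, $\prop_i\le v/\gamma$. Since class $i$ has an edge, the left side is at least $1/k$. Thus $v\ge1/(2k)$, and \eqref{eq:rho} gives $(n+1)\rho\le\eps v$.

An agent is matched in $Z$ with probability $\gamma$ by the sampling step when it dies, and augmentations never unmatch it. Each edge $e$ between live vertices belongs to $H$ with probability at least $x_e-C/W$. Hence $\E[V_i(H)]\ge v-\rho$.

Each such edge also belongs to $H$ with probability at most $x_e+1/W$. Lemma~\ref{lem:cover} and \eqref{eq:guide} then give
\[
\E[V_i^*(Y_j(H))]\le|N_i\setminus D|+Y_j(U)+\frac{n^2}{W}\le\frac v\gamma+\rho.
\]

Replacing $H$ by the actual output changes each of these expectations by at most $n\rho$. So class $i$ has expected value at least $(1-\eps)v$, and its expected optimistic value for any class's bundle is at most $(1+\eps)v/\gamma$. Both guarantees follow, because $(1-\eps)^2/(1+\eps)\ge1-3\eps$.

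\paragraph{Recourse.} The bound on total recourse in Theorem~\ref{thm:div} uses only Lemmas~\ref{lem:short} and~\ref{lem:labels}, so it holds for capacity $\gamma$. The guide therefore satisfies $\sum_t\|X^t-X^{t-1}\|_1\le(4\lambda+1)m$.

An edge can leave $H$ for three reasons.
\begin{itemize}
\item It leaves $Q_\omega$. By Lemma~\ref{lem:round}, the expected number of such events is at most $(2C+1)(4\lambda+1)m$.
\item One of its endpoints dies. There are at most $m$ dead items and at most $m/\gamma$ dead agents, and each dies once.
\item It is removed from $Z$ by an augmentation. By Lemma~\ref{lem:short}, with $\ell_t=0$ for the sampled edges, there are at most $\lambda m$ such events.
\end{itemize}
Outputting a matching other than $H$ adds at most $2n\rho\le1$ expected recourse per step. Since $C=O(\eps^{-1}\log n)$, the theorem follows.
\end{proof}

\section{Discussion}

For divisible items, the known barriers to class fairness and welfare all come from irrevocability. Polylogarithmic amortized recourse removes them together, for any number of classes, and without lowering the value of any agent. We do not know whether $O(\log^2n)$ is optimal for divisible items.

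For indivisible items, we leave two questions open. Can exact CEF1 and maximin share fairness be maintained in a maximum matching with polylogarithmic recourse, independently of the number of classes? Can the factor $1-\eps$ in Theorem~\ref{thm:rand} be removed? Our rounding relies on spare capacity at every agent, whereas our proof of exact envy-freeness needs some agents to be matched with certainty.

It would also be interesting to know whether Lemma~\ref{lem:round} helps in other dynamic assignment problems in which every arriving item must be placed and the marginal probabilities matter.

\appendix
\section{Omitted Material from Section~\ref{sec:model}}\label{app:short}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We use only the capacity constraints of the agents, so item totals are allowed to exceed $1$. Let $\Delta=\sum_t\delta_t$. For $\theta\in(0,1)$, define
\[
F(z)=\min_{A\subseteq N}\bigl\{\theta\gamma\,|N\setminus A|+z(\Gamma(A))\bigr\}.
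\]
Then $F(z^0)=0$ and $0\le F(z^t)-F(z^{t-1})\le\delta_t$. A matching with totals $z^T$ shows that $\Delta\le\gamma|N\setminus A|+z^T(\Gamma(A))$ for every $A$. Hence $F(z^T)\ge\theta\Delta$.

Suppose that $F(z^t)>F(z^{t-1})$, and let $A$ attain the minimum for $z^{t-1}$. Then $o_t\in\Gamma(A)$, since otherwise $A$ would give the same value for $z^t$.

Take the matching with totals $z^{t-1}$ from the statement. Let $B_0\ne\emptyset$ consist of the agents of $A$ who like $o_t$. Given $B_s$, let $I_s$ be the set of items held by $B_s$. Let $B_{s+1}$ consist of $B_s$ and all agents of $A$ who like an item of $I_s$.

For $s<\ell_t$, every agent of $B_s$ is saturated, since otherwise there would be an augmenting path of length at most $s$. Thus $z^{t-1}(I_s)\ge\gamma|B_s|$. Replacing $A$ by $A\setminus B_{s+1}$ raises the first term of the minimized expression by $\theta\gamma|B_{s+1}|$. It lowers the second term by at least $z^{t-1}(I_s)$. By the minimality of $A$,
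\[
\theta|B_{s+1}|\ge|B_s|.
\]
It follows that $n\ge|B_{\ell_t}|\ge\theta^{-\ell_t}$.

Now fix $\ell\ge1$ and take $\theta<n^{-1/\ell}$. By the inequality just proved, steps with $\ell_t\ge\ell$ do not increase $F$. Hence
\[
\theta\Delta\le F(z^T)\le\Delta-\sum_{t:\,\ell_t\ge\ell}\delta_t.
\]
Letting $\theta$ tend to $n^{-1/\ell}$ gives
\[
\sum_{t:\,\ell_t\ge\ell}\delta_t\le\bigl(1-n^{-1/\ell}\bigr)\Delta\le\frac{\ln n}{\ell}\,\Delta.
\]
Summing over $\ell=1,\dots,n-1$ yields $\sum_t\delta_t\ell_t\le\ln n\,(1+\ln n)\,\Delta$.
\end{proof}

\end{document}
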